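# Second-Order Marginals of Negatively Correlated Batches

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variance of an unbiased minibatch estimate is determined by the first- and second-order marginals of the batch. Deciding which marginals are feasible is NP-hard, which has motivated optimizing over determinantal point processes (DPPs), whose items are negatively correlated. We ask whether negative correlation alone removes the hardness, and how much variance is lost by restricting further to DPPs. Both answers depend on the arithmetic of the sampling rate $k/n$. With uniform first-order marginals and $n=2k$, the feasible negatively correlated marginals form the perfect matching polytope, and a DPP is exactly optimal. For $n=2k\pm1$, feasibility is NP-hard. At every rate $a/q$ in lowest terms, a negatively correlated sampler can beat all DPPs with the same first-order marginals, and even all negatively associated samplers, by a factor $\Omega(\log q)$. In terms of the batch size, the worst-case gap is $\Theta(\log k)$, and a DPP meeting the upper bound can be built in polynomial time.

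## 1. Introduction and related work

Mariet, Robinson, Smith, Sra and Jegelka [17] study how to sample $k$ of $n$ vectors so as to estimate their mean without bias and with least variance. They express the variance through the first- and second-order marginals, and prove that recognizing feasible marginals is NP-hard, already for $n=2k$. They therefore learn a $k$-DPP by gradient descent, and suggest dual volume sampling as an alternative.

Both families are *negatively correlated*: two items appear together at most as often as they would independently. This condition is linear in the second-order marginals, and it is the classical condition for a nonnegative variance estimator [22]. It raises the question of this paper: *which negatively correlated marginals can a batch have, and do DPPs come close to the best of them?*

The closest work is by Loonis and Mary [16], who construct DPPs with prescribed first-order marginals, characterize those of zero variance, and study their optimization. Orthogonal polynomial and wavelet kernels improve on the variance rate of independent sampling under regularity assumptions [3, 20]. These results do not compare DPPs with the best negatively correlated sampler on the same data. For half-samples, optimal matching is an established design [11], and Bai [2] proves that matched pairs are optimal among stratified designs. Negative association [14] is known to be strictly stronger than negative correlation, but we know of no earlier unbounded separation between the variances they can attain.

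**Contributions.** For negatively correlated batches with uniform first-order marginals, we show:

- If $n=2k$, feasibility and variance minimization take polynomial time, and a DPP is optimal.
- If $n=2k\pm1$, feasibility is NP-hard.
- Every negatively associated sampler can be worse than the optimum by a factor $\Omega(\log k)$.
- An explicit DPP is always within a factor $O(\log k)$. This extends to any first-order marginals bounded away from 1.

**Notation.** As in [17], $\mathcal Q_{n,k}$ is the set of distributions $P$ over $k$-subsets $S\subseteq[n]$. We write $c_A=|S\cap A|$, $c_i=c_{\{i\}}$, $p_i=\mathbb E c_i\in(0,1)$ and $p_{ij}=\mathbb E c_ic_j$. The marginals are *uniform* if every $p_i=k/n$. For weights $w$ on pairs, $w(\delta A)$ is the total weight of the pairs with exactly one element in $A$. The letter $C$ denotes absolute constants.

## 2. Variance under negative correlation

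Fix vectors $x_1,\dots,x_n$ and first-order marginals $p_i$, and put $y_i=x_i/(np_i)$. Then $\sum_{i\in S}y_i$ is the unbiased estimate of the mean used in [17]. Let $V(P)$ be its mean squared error, and put $w_{ij}=p_ip_j-p_{ij}$ for $i\ne j$.

Since $|S|$ is constant, $\operatorname{Var}c_i=\sum_{j\ne i}w_{ij}$. Hence every symmetric matrix $\kappa$ satisfies

$$\sum_{i,j}\kappa_{ij}\operatorname{Cov}(c_i,c_j)=\sum_{i<j}w_{ij}(\kappa_{ii}+\kappa_{jj}-2\kappa_{ij}).\tag{1}$$

Two special cases are the Sen–Yates–Grundy formula and a cut formula:

$$V(P)=\sum_{i<j}w_{ij}\|y_i-y_j\|^2,\qquad \operatorname{Var}c_A=w(\delta A).\tag{2}$$

Counts are integers, which forces them to fluctuate, as Yamada [21] observed. If $Z,Z'$ are independent copies of an integer random variable, then

$$\operatorname{dist}(\mathbb EZ,\mathbb Z)\le\mathbb E|Z-\mathbb EZ|\le\mathbb E|Z-Z'|\le\mathbb E(Z-Z')^2=2\operatorname{Var}Z.\tag{3}$$

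We compare three classes of distributions.

- $P$ is *negatively correlated* (NC) if all $w_{ij}\ge0$.
- $P$ is *negatively associated* (NA) if increasing functions of disjoint sets of the $c_i$ have nonpositive covariance.
- $P$ is a *$k$-DPP* if $P(S)\propto\det L_S$ for some $L\succeq0$.

The NA class contains $k$-DPPs, dual volume sampling, and pivotal and conditional Poisson sampling [4, 5, 15]. The infima of $V$ over the three classes, with the $x_i$ and $p_i$ fixed, therefore satisfy

$$V_{\rm NC}\le V_{\rm NA}\le V_{\rm DPP}.$$

All proofs are in Appendix A.

### 2.1 For $n=2k$, the feasible marginals form the matching polytope

Given a perfect matching of $[2k]$, the *matched-pairs* distribution picks one item from each pair, uniformly and independently. It is the $k$-DPP whose kernel has an all-ones $2\times2$ block for each pair.

**Proposition 1.** *Let $n=2k$, $p_i=1/2$ and $p_{ij}\le1/4$. These are the marginals of some $P\in\mathcal Q_{2k,k}$ if and only if $(1-4p_{ij})_{i<j}$ is a convex combination of incidence vectors of perfect matchings. In that case a mixture of matched-pairs distributions realizes them.*

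**Corollary 2.** *For $n=2k$ and uniform marginals, one can decide in polynomial time whether given NC marginals are feasible, and construct a sampler if they are. Moreover $V_{\rm DPP}=V_{\rm NC}$, and the optimum is attained by a perfect matching of minimum total squared length.*

### 2.2 For $n=2k\pm1$, feasibility is NP-hard

Adding or removing a single item destroys this structure.

**Proposition 3.** *The following problem is NP-hard, both for $n=2k-1$ and for $n=2k+1$: given rationals $p_{ij}\le(k/n)^2$, decide whether some $P\in\mathcal Q_{n,k}$ has uniform first-order marginals and second-order marginals $p_{ij}$.*

The proof hides an arbitrary instance of the hard problem of [17] in an event of probability $1/n^2$. This event is too rare to create a positive correlation, but a tight counting inequality forces every realization to contain it.

### 2.3 Negative association can cost a logarithmic factor

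**Proposition 4.** *There are constants $c>0$ and $q_0$ with the following property. For every reduced fraction $a/q\in(0,1)$ with $q\ge q_0$, there are $n\le64q^5$ vectors of equal norm in dimension $O(\log q)$ such that $k=na/q$ is an integer and, for uniform marginals,*

$$V_{\rm NA}>0\qquad\text{and}\qquad V_{\rm NA}\ge c\log q\cdot V_{\rm NC}.$$

Since $k\le64q^5$, the gap is $\Omega(\log k)$. Since the norms are equal, the uniform marginals are also the importance sampling marginals of [17, Proposition 5]. The bound extends to mixtures of NA distributions with these marginals, because $V$ is linear in $P$ once the $p_i$ are fixed.

The vectors sit at the vertices of a hypercube, and each vertex expects an integer number of samples plus $1/q$. Placing the surplus on cosets of a linear code gives low variance, but creates positive correlations. We cancel these exactly with a rare perturbation that changes the counts at all vertices at once. Negative association rules out such collective moves.

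### 2.4 A DPP is always within a logarithmic factor

Put $p_{\max}=\max_ip_i$. Let $\Lambda=\min(q,\log2k)$ if all $p_i$ are multiples of $1/q$, and $\Lambda=\log 2k$ in general.

**Proposition 5.** *Given the $x_i$ and $p_i$, a randomized polynomial-time algorithm outputs a rank-$k$ kernel whose $k$-DPP $P^*$ has first-order marginals exactly $p_i$ and satisfies*

$$\mathbb E\,V(P^*)\le\beta\,V_{\rm NC},\qquad\beta=\frac{C\Lambda}{(1-p_{\max})^2}.$$

*For uniform marginals one can take $\beta=C\Lambda$, at any rate.*

The algorithm transports the masses $p_i$ to $k$ centers of unit mass, and reads the kernel off the transport plan in closed form.

Let $\Gamma(\alpha)$ be the supremum of $V_{\rm DPP}/V_{\rm NC}$ over all instances with uniform marginals and $k/n=\alpha$, where $0/0=1$. Corollary 2 and Propositions 4 and 5 give the following.

**Corollary 6.** *For uniform marginals and batch sizes at most $k$, the worst-case ratio $V_{\rm DPP}/V_{\rm NC}$ is $\Theta(\log k)$. Moreover $\Gamma(1/2)=1$, and $\Omega(\log q)\le\Gamma(a/q)\le O(q)$ for reduced $a/q$. Thus $\Gamma$ is finite at every rational rate and unbounded on every interval.*

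The upper bound also holds for all data at once.

**Corollary 7.** *Let $P\in\mathcal Q_{n,k}$ be NC, and let $\Sigma$ be the covariance matrix of $(c_i)$. Some mixture of $k$-DPPs, each with the first-order marginals of $P$, has covariance matrix $\preceq\beta\Sigma$.*

## 3. Conclusion and future work

For uniform half-samples, negative correlation makes the marginal problem tractable and DPPs lose nothing. In general the problem stays NP-hard, and DPPs lose a factor $\Theta(\log k)$ in the worst case. No other negatively associated family, including dual volume sampling, avoids this loss.

All our comparisons keep the first-order marginals fixed. Proposition 4 gives no gap when they are optimized too, since stratifying its instance by vertex then has zero variance. We have not determined the order of $\Gamma(a/q)$ between $\log q$ and $q$, or whether feasibility is hard at a fixed rate such as $1/3$. We also do not know whether the factor $(1-p_{\max})^{-2}$ can be removed for non-uniform marginals.

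## Appendix A. Proofs

### A.1 The matching polytope

Edmonds [7] proved that the convex hull of the perfect matchings of $[2k]$ consists of the vectors $z\ge0$ with $z(\delta\{i\})=1$ for all $i$ and $z(\delta A)\ge1$ for all $A$ of odd size.

*Proof (Prop. 1).* Put $z_{ij}=1-4p_{ij}=4w_{ij}\ge0$. If $P$ realizes the marginals, then $z(\delta A)=4\,\mathbb E(c_A-|A|/2)^2$ by (2). This equals 1 for singletons. For odd $|A|$ it is at least 1, since $|c_A-|A|/2|\ge1/2$. So $z$ lies in the matching polytope.

Conversely, for a matched-pairs distribution $z$ is the incidence vector of the matching, and marginals are linear under mixing. ∎

*Proof (Cor. 2).* The odd-set inequalities can be separated in polynomial time [18]. A point of the polytope can then be decomposed into matchings in polynomial time [12]. By (2), $V=\frac14\sum_{i<j}z_{ij}\|y_i-y_j\|^2$ is linear in $z$, so it is minimized at a perfect matching. ∎

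### A.2 NP-hardness

We encode batches by integer vectors that sum to one. Such vectors also underlie the hardness results for hypermetric inequalities in [1].

*Proof (Prop. 3).* By [17, Corollary 3], it is NP-hard to decide whether given numbers $\bar c_i,\bar c_{ii'}$ are the marginals of a distribution in $\mathcal Q_{2t,t}$. We may assume that $t\ge2$, that all the numbers lie in $[0,1]$, and that the necessary conditions

$$\sum_i\bar c_i=t,\qquad\sum_{i'\ne i}\bar c_{ii'}=(t-1)\bar c_i\tag{4}$$

hold.

*The instance.* Let $I=[2t]$, and let $J$ be a disjoint set of size $t-1$. Create a block $B_u$ of items for each $u\in I\cup J$. Block $B_1$ has one item and all other blocks have two. With $k=3t-1$, there are $n=2k-1\ge9$ items.

For a batch, put $b_1=c_{B_1}$ and $b_u=c_{B_u}-1$ for $u\ne1$. The batch has size $k$ exactly when $\sum_ub_u=1$. Under uniform marginals $\mathbb Eb_u=r_u$, where $r_1=k/n$ and $r_u=1/n$ otherwise.

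Let $\varepsilon=1/n^2$. For distinct indices define the symmetric array

$$G_{ii'}=\bar c_{ii'},\qquad G_{ij}=-\bar c_i,\qquad G_{jj'}=1\qquad(i,i'\in I,\ j,j'\in J).$$

Prescribe the second-order marginals as follows.

- Items of distinct blocks $B_u,B_v$ have covariance $(\varepsilon G_{uv}-r_ur_v)/(|B_u||B_v|)$.
- The two items of a block $B_u$ appear together with probability $1/n$ if $u\in I$, and $1/n+\varepsilon$ if $u\in J$.

These marginals are NC, because $r_ur_v\ge\varepsilon$ and $1/n+\varepsilon\le1/4\le(k/n)^2$.

*Completeness.* Suppose a random $t$-set $T\subseteq I$ realizes $\bar c$. Choose $b$ to be

- the basis vector $e_i$ with probability $r_i-\varepsilon\bar c_i$, for $i\in I$;
- the basis vector $e_j$ with probability $r_j+\varepsilon$, for $j\in J$;
- the vector $\mathbf 1_T-\mathbf 1_J$ with probability $\varepsilon$.

These probabilities are nonnegative and sum to one. We have $\sum_u b_u=1$, $\mathbb Eb=r$, and $\mathbb Eb_ub_v=\varepsilon G_{uv}$ for $u\ne v$. Given $b$, draw the required number of items from each block, uniformly and independently. The resulting batch has the prescribed marginals.

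*Soundness.* Suppose $P$ has the prescribed marginals. Then $\mathbb Eb_ub_v=\varepsilon G_{uv}$ for $u\ne v$. For a block of two items, $\Pr(b_u=-1)=\Pr(b_u=1)-1/n$, which is $0$ on $I$ and $\varepsilon$ on $J$.

Put $T=\{i\in I:b_i=1\}$ and $Z=|\{j\in J:b_j=-1\}|$. Then $|T|-1=-\sum_{j\in J}b_j\le Z\le t-1$. Hence

$$|T|(|T|-1)\le tZ,$$

and the inequality is strict if $1<|T|<t$. By (4), both sides have expectation $\varepsilon t(t-1)$. So $|T|\in\{0,1,t\}$ almost surely, and $\Pr(|T|=t)=\varepsilon$.

Conditionally on $|T|=t$, the set $T$ therefore has second-order marginals $\bar c_{ii'}$. By (4), its first-order marginals are $\bar c_i$.

This proves hardness for $n=2k-1$. Complementing the batch preserves all covariances and gives the case $n=2k+1$. ∎

### A.3 The logarithmic gap

Throughout this section $q$ is large, and $o(\cdot)$ refers to $q\to\infty$, uniformly in $a$. We write $|v|$ for Hamming weight. A Hamming ball of radius $\lambda d$, with $\lambda\le1/2$, has at most $2^{h(\lambda)d}$ points, where $h$ is the binary entropy.

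**The instance.** Put

$$p=a/q,\qquad\rho=1/q,\qquad r=\lceil\log_2q\rceil,\qquad d=4r,\qquad N=2^d.$$

Choose $M\in(2q,3q)$ with $Ma\equiv1\pmod q$. Then $Mp=b+\rho$ for an integer $b$ with $1\le b\le M-2$.

Place a block of $M$ items at each $v\in\{0,1\}^d=\mathbb F_2^d$. Place one further block, the *reservoir*, at $v=0$. Its size $M_0\in[q4^r,q4^r+q)$ is chosen so that $q$ divides $n=NM+M_0$. Then $n\le4qN\le64q^5$.

Items at $v$ have $y_i=v-\frac12\mathbf 1$. All norms are equal, and squared distances are Hamming distances.

Proposition 4 follows from Lemmas 8 and 10.

**Lemma 8.** *On this instance, $V_{\rm NC}\le23\rho N$.*

*Proof.* Let $H$ be a uniformly random subspace of $\mathbb F_2^d$ of dimension $3r$, conditioned to contain no nonzero vector of weight at most $d/30$. As in the Gilbert–Varshamov argument, the excluded event has probability at most $2^{h(1/30)d-d/4}\le1/2$, since $h(1/30)<0.22$. So for $s\ne0$,

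$$\Pr(s\in H)\le\frac{2(8^r-1)}{N-1}.$$

The code $H^\perp$ has $8^r$ cosets, each of size $2^r$. Round $\rho8^r$ randomly to an adjacent integer, preserving its mean, and choose that many distinct cosets uniformly. Let $X$ be the indicator of their union. Its law is translation invariant, $\mathbb EX_v=\rho$, and

$$\Big|\sum_vX_v-\rho N\Big|\le2^r,\qquad\sigma^2:=\operatorname{Var}\sum_vX_v\le4^r/4.$$

Put $\chi_s(v)=(-1)^{s\cdot v}$, $\hat X(s)=N^{-1}\sum_vX_v\chi_s(v)$ and $\gamma_s=\operatorname{Var}\hat X(s)$. By translation invariance,

$$\operatorname{Cov}(X_u,X_v)=\sum_s\gamma_s\chi_s(u+v),\qquad\gamma_0=\sigma^2/N^2.$$

Given $H$, the transform $\hat X$ vanishes outside $H$. Its values on $H\setminus\{0\}$ have equal second moments, because each such character is $+1$ on exactly half of the cosets. By Parseval's identity, each second moment is at most $\rho/(8^r-1)$. Thus $\gamma_s\le3\rho/N$ for $s\ne0$, and $\gamma_s=0$ for $0<|s|\le d/30$. Consequently

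$$\theta_s:=\gamma_0+\frac{90\rho|s|}{Nd}-\gamma_s\ge0,\qquad\theta_0=0,\qquad\sum_s\theta_s\le\frac{\sigma^2}N+45\rho\le46\rho\le1.$$

Independently of $X$, let $\eta$ equal each of $\pm\chi_s$ with probability $\theta_s/2$, and $0$ with the remaining probability. Then $\mathbb E\eta=0$ and $\sum_v\eta_v=0$. Define

$$K_v=b+X_v+\eta_v\in[0,M].$$

The sum $N^{-1}\sum_s|s|\chi_s(v)$ equals $d/2$ for $v=0$, equals $-1/2$ for $|v|=1$, and vanishes otherwise. Hence

$$\operatorname{Cov}(K_u,K_v)=\begin{cases}45\rho+\sigma^2/N&u=v,\\-45\rho/d&|u+v|=1,\\0&\text{otherwise.}\end{cases}$$

Draw $K_v$ items from the block at $v$, and $k-\sum_vK_v$ items from the reservoir, uniformly and independently given the counts. The reservoir count is within $2^r$ of $M_0p$, so it lies in $[0,M_0]$. Its variance is $\sigma^2$, and its covariance with each $K_v$ is $-\sigma^2/N$.

All items have marginal $p$, and items of distinct blocks have nonpositive covariance. Within a block of size $m$, exchangeability shows that the covariances are nonpositive exactly when the count has variance at most $mp(1-p)$. This holds because $Mp(1-p)\ge1\ge46\rho$ and $M_0p(1-p)\ge4^r/2\ge\sigma^2$.

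The distribution is therefore NC, and (2) gives

$$V=\frac{Nd}2\cdot\frac{45\rho}d+\frac{\sigma^2d}2\le23\rho N.\qquad∎$$

The bound for NA distributions rests on a deterministic inequality. We write $x^\pm=\max(\pm x,0)$.

**Lemma 9.** *Let $\xi$ be an integer function on the vertices of a finite simple graph. Let $\Pi$ be the sum of $(\xi_s\xi_t)^+$ over all two-edge paths, where $s\ne t$ are the ends of the path. Then*

$$\sum_u\xi_u^2+2\sum_{\text{edges }uv}\xi_u\xi_v\ \ge\ \sum_u\xi_u-6\Pi.$$

*Proof.* Deleting an edge with $\xi_u\xi_v\ge0$ increases neither the left side nor $\Pi$. So assume that every edge has $\xi_u\xi_v<0$. Order the vertices by decreasing $|\xi|$, and orient each edge from its earlier to its later end.

Call $u\to v$ *bad* if there is an edge $s\to u$, or an edge $s\to v$ with $s\ne u$. In the first case $|\xi_u\xi_v|\le\xi_s\xi_v$, and in the second $|\xi_u\xi_v|\le\xi_s\xi_u$. Each bad edge is thus charged to a two-edge path containing it, and each path is charged at most twice. So the bad edges contribute at least $-4\Pi$ to the left side.

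The other edges partition the vertices into stars, counting isolated vertices as stars. A star whose values sum to $\zeta\in\mathbb Z$ contributes

$$\zeta^2-2\sum_{\text{pairs of leaves }\{v,v'\}}\xi_v\xi_{v'}.$$

Since $\zeta^2\ge\zeta$, the stars contribute at least $\sum_u\xi_u-2\Pi$ in total. ∎

**Lemma 10.** *Let $R=\lfloor d/300\rfloor$. On this instance, $V_{\rm NA}\ge\rho NR/3$.*

*Proof.* Let $P$ be NA with uniform marginals. We may assume $V=V(P)\le\rho NR$. Let $K_v$ now count all sampled items located at $v$, including the reservoir when $v=0$. Put $\bar w_{uv}=-\operatorname{Cov}(K_u,K_v)\ge0$ for $u\ne v$. By (2),

$$V=\sum_{\{u,v\}}\bar w_{uv}|u+v|,\qquad\sum_v\operatorname{Var}K_v=2\sum_{\{u,v\}}\bar w_{uv}\le2V.$$

For $v\ne0$ put $\xi_v=K_v-b$, which has mean $\rho$. By (3),

$$\sum_{v\ne0}\mathbb E|\xi_v|\le\rho N+4V\le5\rho NR.$$

Let $F$ consist of $0$ and the vertices with $\mathbb E|\xi_v|>\rho^{2/3}$. Then $|F|\le1+5\rho^{1/3}NR$. A ball of radius $R$ has $B\le(2q)^{0.13}$ points, since $4h(1/300)<0.13$. Hence for $t=1,\dots,R$, the set $A_t$ of vertices at distance at least $t$ from $F$ satisfies

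$$|A_t|\ge N-|F|B=(1-o(1))N.$$

For distinct $u,v\in A_t$, negative association gives

$$\mathbb E(\xi_u\xi_v)^+=\mathbb E\xi_u^+\xi_v^++\mathbb E\xi_u^-\xi_v^-\le\mathbb E|\xi_u|\,\mathbb E|\xi_v|\le\rho^{4/3}.$$

Let $\kappa^t_{uv}$ be 1 if $u,v\in A_t$ and $|u+v|\le R$, and 0 otherwise. Apply Lemma 9 to the graph on $A_t$ that joins distinct vertices at distance at most $R$. It has at most $NB^2/2$ two-edge paths, so

$$\mathbb E\sum_{u,v\in A_t}\kappa^t_{uv}\xi_u\xi_v\ge\rho|A_t|-3NB^2\rho^{4/3}=(1-o(1))\rho N.$$

By (1), the left side is at most

$$\rho^2NB+\sum_{\{u,v\}}\bar w_{uv}(\kappa^t_{uu}+\kappa^t_{vv}-2\kappa^t_{uv}),$$

and $\rho^2NB=o(\rho N)$. The bracket never exceeds 2. If $|u+v|\le R$, it is the indicator that exactly one of $u,v$ lies in $A_t$, which happens for at most $|u+v|$ values of $t$. Its average over $t$ is therefore at most $2|u+v|/R$ for every pair. Averaging gives $2V/R\ge(1-o(1))\rho N$. ∎

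### A.4 Constructing the DPP

Fix any NC distribution with marginals $p_i$, with weights $w$ and variance $V$. It is used only in the analysis. For measures of equal mass, $W_2^2$ denotes the minimum transport cost under squared Euclidean distance. Put $\nu=\sum_ip_i\delta_{y_i}$.

The first step uses the filtering technique of [6].

**Lemma 11.** *One can compute a set $U\subseteq\{y_1,\dots,y_n\}$ and a map $g:[n]\to U$ such that $m_u:=\sum_{g(i)=u}p_i\ge3/4$ for all $u\in U$, and*

$$\sum_ip_i\|y_i-g(i)\|^2\le32V,\qquad\sum_{i<j}w_{ij}\|g(i)-g(j)\|^2\le99V.$$

*Proof.* Let $r_i$ be the least radius of a closed ball around $y_i$ with $\nu$-mass at least $3/4$. The weights $p_i$ at $i$ and $w_{ij}/p_i\in[0,p_j]$ at $j\ne i$ sum to one. So at least $1/4$ of this weight lies at distance at least $r_i$ from $y_i$, and

$$p_ir_i^2\le4\sum_{j\ne i}w_{ij}\|y_i-y_j\|^2.$$

Summing over $i$ gives $\sum_ip_ir_i^2\le8V$.

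Scan the items by increasing $r_i$, and add $y_i$ to $U$ unless $U$ already has a point within distance $2r_i$. Let $g(i)$ be a nearest point of $U$ to $y_i$. Then $\|y_i-g(i)\|\le2r_i$, which gives the first bound.

Distinct $u,v\in U$ are more than $2\max(r_u,r_v)$ apart. The whole ball of radius $r_u$ around $u$ is therefore mapped to $u$, so $m_u\ge3/4$.

The second bound follows from $\sum_jw_{ij}\le p_i$ and

$$\|g(i)-g(j)\|^2\le3\big(\|g(i)-y_i\|^2+\|y_i-y_j\|^2+\|y_j-g(j)\|^2\big).\qquad∎$$

In particular $|U|\le4k/3$. Let $\bar w_{uv}$ be the total weight between $g^{-1}(u)$ and $g^{-1}(v)$. By (2) and (3),

$$\operatorname{dist}(m(A),\mathbb Z)\le2\bar w(\delta A)\qquad(A\subseteq U).\tag{5}$$

A *rounding flow* is an antisymmetric function $f$ on $U\times U$ such that every $z_u=m_u-\sum_vf_{uv}$ is an integer. Its cost is $\sum_{\{u,v\}}|f_{uv}|\,\|u-v\|^2$.

A rooted spanning forest of $U$ whose components have integer mass carries a *canonical* rounding flow. A non-root vertex $u$ with subtree $A_u$ sends to its parent the amount $m(A_u)$ minus a nearest integer. This amount has absolute value $\operatorname{dist}(m(A_u),\mathbb Z)\le1/2$.

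**Lemma 12.** *One can compute a rounding flow of expected cost at most $C\Lambda V$.*

*Proof.* Let $D$ be the shortest-path metric on $U$ for the edge lengths $\|u-v\|^2$. By [8, 13], one can sample in polynomial time a weighted tree with vertex set $U$ whose metric satisfies $D_T\ge D$ and $\mathbb ED_T\le C\log(2k)\,D$.

Take the canonical flow of this tree, and reroute the flow on each tree edge along a $D$-shortest path. By (5), the cost is at most

$$\sum_{u\ne\text{root}}2\bar w(\delta A_u)\,D_T(u,\text{parent}(u))=2\sum_{\{u,v\}}\bar w_{uv}D_T(u,v).$$

By Lemma 11, its expectation is at most $C\log(2k)V$.

Now suppose all $p_i$ are multiples of $1/q$. Let $\phi(A)$ be the indicator that $m(A)\notin\mathbb Z$. This function is *proper*: $\phi(U)=0$, $\phi(A)=\phi(U\setminus A)$, and $\phi(A\cup B)\le\max(\phi(A),\phi(B))$ for disjoint $A,B$.

For a proper function, the algorithm of [10] finds a forest crossing every cut with $\phi(A)=1$. Its length is at most twice that of any fractional solution $x\ge0$ of $x(\delta A)\ge\phi(A)$. By (5), $x=2q\bar w$ is such a solution. The components of the forest have integer mass, and its canonical flow costs at most $198qV$. ∎

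A flow is not yet a transport plan, because a vertex may forward more mass than it holds. We repair this by reattaching children to their siblings, as is done for bounded-degree spanning trees [9]. We then use a discrete form of an interpolation argument of Peyre [19].

**Lemma 13.** *From a rounding flow of cost $E$, one can compute $z\in\mathbb Z_{\ge0}^U$ of total mass $k$ with $W_2^2(m,z)\le200E$.*

*Proof.* While the support contains a cycle, push flow around it in a direction that does not increase the cost, until an edge vanishes. The support becomes a forest whose components have integer mass. Root it and pass to its canonical flow, which costs no more. Let $a_u\le1/2$ be the absolute flow on the parent edge of $u$, and let $\ell_u$ be the Euclidean length of that edge.

*Limiting the flow through a vertex.* List the children of each vertex by increasing $\ell_u$. Cut the list into consecutive groups $G_1,G_2,\dots$, closing a group as soon as its total $a(G_j)$ reaches $1/8$. Let $h_j$ be the last member of $G_j$, and reattach all members of $G_{j+1}$ to $h_j$. Do this at all vertices simultaneously, and let $f$ be the canonical flow of the new forest.

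Only the vertices $h_j$ gain descendants, namely the subtrees of the later groups. The absolute flow on the parent edge of $h_j$ thus grows by at most

$$\min\Big(\tfrac12,\sum_{l>j}a(G_l)\Big)\le4a(G_{j+1}),$$

because $G_{j+1}$ is either the last group or has $a(G_{j+1})\ge1/8$. The new parent edge of any $u$ has length at most $2\ell_u$, and $\ell_{h_j}\le\ell_u$ for $u\in G_{j+1}$. So $f$ costs at most $4(E+4E)=20E$.

Each vertex now meets its parent edge and at most two groups, and each group carries less than $1/8+1/2$. The total absolute flow at $u$ is therefore less than $7/4\le3m_u$. In particular the integer $z_u=m_u-\sum_vf_{uv}$ exceeds $3/4-7/4=-1$, so $z_u\ge0$.

*Transport.* Put $\mu_j=z+(2/3)^j(m-z)$, so that $\mu_j\ge(2/3)^jm$. The flow $\frac13(2/3)^jf$ turns $\mu_j$ into $\mu_{j+1}$ and takes at most $\mu_j(u)$ out of each $u$. It therefore defines a transport plan, and

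$$W_2^2(\mu_j,\mu_{j+1})\le\tfrac13(2/3)^j\cdot20E.$$

Since $\mu_0=m$ and $\mu_j\to z$, the triangle inequality gives

$$W_2^2(m,z)\le\frac{20E}{3(1-\sqrt{2/3})^2}\le200E.\qquad∎$$

Let $o_1,\dots,o_k$ be the atoms of $z$, with multiplicity. Take an optimal plan $\pi$ between them and $\nu$ that is a vertex of the transportation polytope. Thus $\sum_i\pi_{ai}=1$, $\sum_a\pi_{ai}=p_i$, and the support of $\pi$ is a forest on centers and items. Define

$$\Phi_{ai}=\sqrt{\frac{\pi_{ai}(1-\pi_{ai})}{1-p_i}},\qquad L=\Phi^\top\Phi.$$

**Lemma 14.** *The $k$-DPP $P^*$ with kernel $L$ has first-order marginals $p_i$, and*

$$V(P^*)\le\frac8{(1-p_{\max})^2}\sum_{a,i}\pi_{ai}\|y_i-o_a\|^2.$$

*Proof.* Root each tree of the support. Let $s_v$ be 1 at a center and $p_i$ at an item $i$. We select edges from the top down, and write $X_e$ for the indicator that $e$ is selected.

Consider a vertex $v$ with parent edge $e$, where $\pi_e=X_e=0$ at a root. If $X_e=1$, select no child edge. Otherwise select at most one, taking $f$ with probability $\pi_f/(1-\pi_e)$ and none with probability $(1-s_v)/(1-\pi_e)$.

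By induction, $\mathbb EX_f=\pi_f$. The selected edges form a matching that covers every center, and covers item $i$ with probability $p_i$. Such a matching $\mathcal M$ has probability

$$\prod_{e\in\mathcal M}\pi_e\prod_{e\notin\mathcal M}\frac1{1-\pi_e}\prod_{i\text{ unmatched}}(1-p_i)\ \propto\ \prod_{(a,i)\in\mathcal M}\Phi_{ai}^2.$$

In a forest there is at most one perfect matching between the centers and a given $k$-set $S$. So $\det L_S$ equals the last product if that matching exists, and is zero otherwise. The set of matched items therefore has law $P^*$.

*Variance.* For $e=(a,i)$ put $\Delta_e=y_i-o_a$, so that $\sum_{i\in S}y_i=\sum_ao_a+\sum_eX_e\Delta_e$. Write $f\succ e$ if $f$ is a child edge of the lower end of $e$. For vector-valued functions $t$ on edges, define

$$(Tt)_e=\sum_{f\succ e}\frac{\pi_f}{1-\pi_e}t_f,\qquad\|t\|_\pi^2=\sum_e\pi_e(1-\pi_e)\|t_e\|^2.$$

If $v$ is the lower end of $e$, then $s_v-\pi_e\le s_v(1-\pi_e)$, and $\pi_e\le s_v(1-\pi_f)$ for $f\succ e$. By Cauchy–Schwarz,

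$$\pi_e(1-\pi_e)\|(Tt)_e\|^2\le\frac{\pi_e(s_v-\pi_e)}{1-\pi_e}\sum_{f\succ e}\pi_f\|t_f\|^2\le s_v^2\sum_{f\succ e}\pi_f(1-\pi_f)\|t_f\|^2.$$

Centers and items alternate, so $\|T\|_\pi\le1$ and $\|T^2\|_\pi\le p_{\max}$. Hence $t=(I+T)^{-1}\Delta$ satisfies

$$\|t\|_\pi\le\frac{2\|\Delta\|_\pi}{1-p_{\max}}.$$

For an edge $f$ with parent edge $e$, put $Z_f=X_f-\frac{\pi_f}{1-\pi_e}(1-X_e)$. Then $\sum_fZ_ft_f$ differs from $\sum_eX_e\Delta_e$ by a constant.

Grouped by the upper end $v$ of $f$, the terms of $\sum_fZ_ft_f$ are martingale differences for the top-down process. The difference at $v$ has second moment at most the variance of $\sum_fX_ft_f$, summed over the child edges of $v$. These indicators are mutually exclusive, so their covariance matrix is diagonally dominant, and that variance is at most $2\sum_f\pi_f(1-\pi_f)\|t_f\|^2$. Summing over $v$ gives $V(P^*)\le2\|t\|_\pi^2$, which proves the bound. ∎

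*Proof (Prop. 5).* Lemmas 11–13 give

$$\mathbb E\,W_2^2(\nu,z)\le2W_2^2(\nu,m)+2\,\mathbb E\,W_2^2(m,z)\le C\Lambda V.$$

Apply Lemma 14. Every step takes polynomial time and none uses $w$, so we may take the infimum over NC distributions.

For uniform marginals with $k/n\le1/2$, we have $(1-p_{\max})^{-2}\le4$. For $k/n>1/2$, run the construction with the same $y_i$ and marginals $1-k/n$, and complement the batch. Complementation preserves the weights $w$, hence both NC and $V$. The constructed distribution is a projection DPP, since its kernel has rank equal to its batch size. Its complement is the DPP of the complementary projection [16, Proposition 2.2], which has rank $k$. ∎

*Proof (Cor. 7).* For fixed marginals the transportation polytope has finitely many vertices. The construction therefore produces finitely many DPPs, with covariance matrices $\Sigma_1,\dots,\Sigma_l$.

Every $G\succeq0$ is the Gram matrix of some vectors $y_i$, so Proposition 5 gives $\min_j\operatorname{tr}\big(G(\Sigma_j-\beta\Sigma)\big)\le0$. The minimax theorem on $\{G\succeq0:\operatorname{tr}G=1\}$ yields probabilities $\lambda_j$ with $\sum_j\lambda_j\Sigma_j\preceq\beta\Sigma$. The DPPs share their first-order marginals, so the left side is the covariance matrix of their mixture. ∎
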